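# Limits of Cooperative 3D Pose Averaging via Networked Visual Motion Observers under Exact Perspective Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the networked visual motion observer of Hatanaka and Fujita can average the poses of static targets. Their analysis linearizes the camera model and finds that strong mutual feedback makes the position error arbitrarily small. We keep the exact pinhole model and allow any continuously differentiable left inverse of the image Jacobian as the visual gain. We first show that no such gain bounds the position error by any multiple of the error without communication. We then derive, for three or more cameras and closely grouped targets, a worst-case error floor that is independent of the graph, the gains and the feature points. When some camera is aimed at the mean position, the floor approaches half the product of the root-mean-square position and orientation spreads as the network grows. Ten generic feature points suffice to attain the constant one half. Finally, we show that feedback of unit bearings, with enough generic feature points, cancels the error to any prescribed order in the spread.

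## I. Introduction

Cameras in a visual sensor network rarely agree on the pose of an object, and a natural way to reconcile them is to estimate the average of the poses they see. The networked visual motion observer [1] does this by coupling copies of the vision-based observer of [2]. Each camera combines visual feedback, with gain $k_e$, and mutual feedback from its neighbors, with gain $k_s$.

The main averaging theorem of [1] compares the ultimate squared distance to the Euclidean mean [3] with its value in the absence of communication. For positions, this ratio is at most $2\sqrt{kW}$ when $kW\le1$, where $k=k_e/k_s$ and $W$ depends only on the graph. The position average can therefore be estimated to any accuracy, and an offset appears only in the bound for orientations.

That theorem treats a first-order relation between the image error and the pose error as exact. With one camera and a static target this is locally harmless, because the pose error tends to zero. In a network that averages, each estimate is meant to stay away from the camera's own target. The neglected terms then act forever.

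Related work does not determine their effect. The paper [4] extends the observer to imperfect visibility, and [5] averages poses that have already been reconstructed. Sharp analyses of decentralized gradient methods, such as [6], describe a bias that vanishes with the step size, the analogue of $k$.

The nonlinearity of projection is well known in visual servoing, where it causes camera retreat [8], [9]. Methods that go beyond the Jacobian pseudo-inverse include learned linear predictors [10], second-order updates [11] and spherical features [12]. Second-order bias is also classical in nonlinear regression [13]. Recent work on linearized pose estimation quantifies truncation residuals [14] and removes a least-squares bias concentrated in the axial translation [15]. To our knowledge, no lower bound covering every gain and every set of feature points has been given.

In this paper, we prove such a bound for static targets and show that it is sharp. We replace the pseudo-inverse in [1] by an arbitrary $C^1$ left inverse of the image Jacobian. We first show that the worst-case ratio for positions is infinite for every such gain, every $k$ and every balanced, strongly connected graph (Theorem 1).

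We next let the position and orientation spreads shrink at a fixed ratio. For $n\ge3$ cameras, some configurations force a position error of half the product of the two spreads, up to an explicit factor (Theorem 2). The factor tends to one as $n\to\infty$ if some camera is aimed at the mean position. The cause is a differential identity satisfied by the image of every point. An integrated form of the identity covers orientation spreads up to a quarter turn. When many cameras share each viewpoint and all are aimed at one point, it gives two groups of targets with identical mean images and different mean positions (Theorem 3).

We moreover construct gains that attain the constant one half with ten generic feature points (Theorem 4). For panoramic cameras, which measure unit bearings, we construct gains that cancel the error to any order (Theorem 5).

Section II describes the network and Section III the observer. Section IV gives the lower bounds and Section V the constructions. Section VI solves an example in closed form, and Section VII concludes. The longer proofs are in the appendices.

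We finally fix some notation. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$. We write $\hat ab=a\times b$, let $\vee$ be the inverse of $\wedge$, and set $\operatorname{sk}(M)=(M-M^T)/2$ and $\phi(R)=\operatorname{tr}(I_3-R)$. "Generic" means outside a closed set of measure zero, which may depend on the cameras and the nominal pose.

## II. Preparation for the Exact Measurement Model

### A. Poses and Pose Errors

Each of $n\ge2$ static cameras sees a static target. Target $i$ has pose $g_i=(p_i,R_i)\in SE(3)$ in the world frame. For two poses $\bar g=(\bar p,\bar R)$ and $g=(p,R)$, define

$$E(\bar g,g)=(v,w):=\big(p-\bar p,\ \operatorname{sk}(R\bar R^T)^\vee\big)\in\mathbb R^6 .$$

This is the error vector of [1], expressed in world axes. For fixed $\bar g$, the map $g\mapsto E(\bar g,g)$ is a coordinate chart near $\bar g$, and

$$R\bar R^T=I_3+\hat w+\tfrac12\hat w^2+O(\|w\|^3).\tag{1}$$

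### B. Visual Measurement

Camera $i$ has center $c_i$, orientation $O_i$ and optical axis direction $a_i=O_i\mathbf e_3$. The targets carry distinct feature points $q_1,\dots,q_m$, given in the object frame. The pinhole measurement is

$$f_i(g)=\Big(\Pi\big(O_i^T(Rq_l+p-c_i)\big)\Big)_{l=1}^m,\qquad \Pi(X,Y,Z)=(X,Y)/Z.\tag{2}$$

Focal lengths can be absorbed into the gains and are set to one. The image Jacobian $J_i(\bar g)$ is the derivative of $f_i$ at $\bar g$ in the chart above. We work near a nominal pose $g^\circ=(p^\circ,R^\circ)$.

**Assumption 1.** At the pose $g^\circ$, the object origin and all feature points have positive depth in every camera.

### C. Communication

Camera $i$ receives the estimates of the cameras in its neighbor set $\mathcal N_i$.

**Assumption 2.** The resulting digraph is time-invariant, strongly connected and balanced.

Its Laplacian $L$ then satisfies $L\mathbf 1=0$ and $\mathbf 1^TL=0$, and $L+L^T$ is positive definite on $\mathbf 1^\perp$. Both assumptions are in force throughout.

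### D. Average and Spreads

The Euclidean mean $g^*=(p^*,R^*)$ consists of $p^*=\frac1n\sum_ip_i$ and the rotation nearest to $\sum_iR_i$ in the Frobenius norm [3]. Put

$$y_i=(v_i,w_i):=E(g^*,g_i),\qquad s:=\Big(\sum_i\|y_i\|^2\Big)^{1/2},$$

$$\rho_p:=\frac12\sum_i\|v_i\|^2,\qquad \rho_R:=\sum_i\phi(R^{*T}R_i).$$

We call a target configuration *regular* if $\rho_p>0$, $\rho_R>0$, and every $R_i$ is at an angle less than $\pi/2$ from $R^*$. This is equivalent to Assumption 2 of [1].

The mean satisfies $\sum_iy_i=0$. Conversely, suppose that $\sum_iE(g,g_i)=0$ and every $R_i$ is at an angle less than $\pi/2$ from $R$. Then $\sum_iR_iR^T$ is symmetric positive definite, so $g=g^*$. For closely grouped targets we also have

$$\sum_i\|w_i\|^2\le\rho_R\le\big(1+O(s^2)\big)\sum_i\|w_i\|^2 .\tag{3}$$

## III. Networked Visual Motion Observer with General Gains

**Definition 1.** Matrix functions $K_1,\dots,K_n$ are *admissible gains* if they are $C^1$ near $g^\circ$ and satisfy $K_i(\bar g)J_i(\bar g)=I_6$ there.

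Given such gains, camera $i$ reconstructs its pose error as

$$F_i(\bar g,g):=K_i(\bar g)\big(f_i(g)-f_i(\bar g)\big).$$

It updates its estimate $\bar g_i=(\bar p_i,\bar R_i)$ by

$$\dot{\bar p}_i=u_i^p,\qquad \dot{\bar R}_i=\hat u_i^R\bar R_i,\qquad (u_i^p,u_i^R)=k_eF_i(\bar g_i,g_i)+k_s\sum_{j\in\mathcal N_i}E(\bar g_i,\bar g_j),\tag{4}$$

where $k_e,k_s>0$. A superscript $p$ always denotes the first three components.

For $K_i=J_i^\dagger$, system (4) is the networked visual motion observer of [1], written in the world frame. The analysis in [1] replaces $F_i$ by $E$, and we call the resulting system the *idealized loop*. Admissibility says exactly that $F_i$ and $E$ agree to first order.

**Remark 1.** A camera that first solves its nonlinear pose problem exactly can implement the idealized loop. Theorems 1 and 2 do not apply to that architecture. They concern visual feedback that is linear in the image error, as in [1], [2].

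## IV. Limits of Averaging Performance

### A. Performance Levels

We use the error functions of [1],

$$U_p=\frac12\sum_i\|\bar p_i-p^*\|^2,\qquad U_R=\sum_i\phi(R^{*T}\bar R_i).$$

**Definition 2.** For a regular configuration, the *position level* of a solution of (4) is $\varepsilon_p:=\limsup_{t\to\infty}U_p/\rho_p$.

Cameras that estimate their own targets exactly and never communicate have $\varepsilon_p=1$. For the idealized loop, [1, Theorem 1] gives $\varepsilon_p\to0$ as $k\to0$. This holds uniformly over regular configurations and initial orientations within $\pi/2$ of $R^*$.

### B. Auxiliary Results

The first lemma reduces the closed loop to the single vector

$$b:=\frac1n\sum_iF_i(g^*,g_i),\tag{5}$$

which is zero for the idealized loop.

**Lemma 1.** For any admissible gains there are a neighborhood $\mathcal U$ of $g^\circ$ and a constant $C$, both independent of $k_e$ and $k_s$, with the following property. If all targets and initial estimates lie in $\mathcal U$, the solution of (4) exists for all $t\ge0$, and $x_i:=E(g^*,\bar g_i)$ satisfies

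$$\limsup_{t\to\infty}\|x_i\|\le Cs,\qquad \limsup_{t\to\infty}\|x_i-b\|\le Cs\,(k+\|b\|).\tag{6}$$

The same holds for any smooth measurement maps in place of (2).

*Proof.* See Appendix A. ∎

The proof is a two-time-scale argument of the kind used for strongly coupled networks [7]. The next two lemmas are specific to pinhole projection. In both, the world frame is the frame of camera $i$, and $p^\circ=(t_1,t_2,t_3)$.

**Lemma 2.** Let $D^2f_i$ be the second derivative of $f_i$ at $g^\circ$ in the chart $E(g^\circ,\cdot)$. Define

$$\xi_1=(\mathbf e_1,0),\quad \xi_2=(\mathbf e_2,0),\quad \eta_1=(-t_1\mathbf e_3,\ \mathbf e_2),\quad \eta_2=(-t_2\mathbf e_3,\ -\mathbf e_1).$$

Then, for every set of feature points,

$$D^2f_i[\xi_1,\eta_1]+D^2f_i[\xi_2,\eta_2]=-J_i(g^\circ)(\mathbf e_3,0).\tag{7}$$

*Proof.* Consider one feature, with camera coordinates $(X,Y,Z)$. At every pose, the derivatives of its image along $\xi_1$ and $\xi_2$ are $(1/Z,0)$ and $(0,1/Z)$. At $g^\circ$, the derivative of $Z$ along $(v,w)$ is

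$$v_3+w_1(Y-t_2)-w_2(X-t_1).$$

This equals $-X$ along $\eta_1$ and $-Y$ along $\eta_2$. The left side of (7) is therefore $(X,Y)/Z^2=-\partial\Pi/\partial Z$. ∎

Thus a sideways displacement that is correlated with a tilt changes the mean image exactly as a change of depth does, to second order. A gain that responds to one must respond to the other.

**Lemma 3.** Let $\gamma_1,\dots,\gamma_m\in\mathbb R^2$. If $\sum_l\gamma_l^T\Pi(Rq_l+p^\circ)$ is constant for $R$ near $R^\circ$, then $\gamma_l=0$ whenever $q_l\ne0$.

*Proof.* See Appendix B. ∎

### C. Lower Bounds

We can now state the two main results of this section.

**Theorem 1.** Fix any feature points, admissible gains and $k_e,k_s>0$. For every $\varepsilon<\infty$, every neighborhood of $g^\circ$ contains a regular target configuration and a corresponding locally exponentially stable equilibrium of (4) at which $U_p>\varepsilon\rho_p$.

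*Proof.* See Appendix C. ∎

For the idealized loop, communication never worsens the position estimate [1, Lemma 2]. With exact projection it can worsen it by an arbitrary factor.

Theorem 1 uses targets whose positions agree much more closely than their orientations. The next theorem fixes the ratio of the two spreads. Define

$$n_1=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad n_2=\Big\lceil\frac{n-1}2\Big\rceil,\qquad \kappa_n=\frac{n_1n_2}{(n_1+1)(n_2+1)}.$$

For $n\ge3$ we have $\kappa_n\ge\max\{1/4,\ 1-4/n\}$.

**Theorem 2.** Let $n\ge3$, let $d$ be the distance from $p^\circ$ to the nearest optical axis, and let $\ell>d$. For any feature points and admissible gains, there are regular configurations, indexed by small $\tau>0$, with

$$g^*=g^\circ,\qquad 2\rho_p=\ell^2\tau^2,\qquad \rho_R=\tau^2+O(\tau^4),$$

such that

$$\liminf_{\tau\to0}\ \inf\ \frac{\varepsilon_p}{\rho_R}\ \ge\ \frac{\kappa_n}{4n}\Big(1-\frac{d^2}{\ell^2}\Big).\tag{8}$$

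The infimum is over all $k_e,k_s>0$ and all initial estimates in $\mathcal U$. If all optical axes are the same line through $p^\circ$, the statement holds for every $n\ge2$ with right side $1/(4n)$.

*Proof.* See Appendix D. ∎

To read the bound, note that $\sqrt{2\rho_p/n}$ is the root-mean-square position spread. To leading order, $\sqrt{\rho_R/n}$ is the root-mean-square orientation spread in radians. The level $\varepsilon_p=\rho_R/(4n)$ means that the root-mean-square position error is half their product. The bound holds even if $k_e$ and $k_s$ are tuned to the particular configuration.

### D. Finite Orientation Spreads

Theorem 2 fixes the functions $K_i$ and lets the spread tend to zero. We now give a bound at a fixed spread, for networks in which many cameras share each viewpoint (camera pose). Such cameras can also be regarded as separate frames taken by one camera. For $0<r<\pi/2$, define

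$$\chi(r)=\frac{2\log\sec(r/2)}{\tan(r/2)},\qquad \underline\varepsilon(r)=\max_{0<\alpha<1}\Big(\frac1{\alpha^2}+\frac1{(1-\alpha)\chi(r)^2}\Big)^{-1}.$$

Taking $\alpha=\chi^{2/3}$ shows that $\underline\varepsilon(r)\sim\chi(r)^2\sim r^2/4$ as $r\to0$.

**Theorem 3.** Fix any feature points and $r\in(0,\pi/2)$. Consider $S$ viewpoints, each having $p^\circ$ on its optical axis at a depth greater than $\max_l\|q_l\|$. With $a_1,\dots,a_S$ their axis directions, let

$$\Theta=\max_{\pm}\Big\|\frac1S\sum_j\pm a_j\Big\|,$$

which is at least $1/2$. For every sufficiently large $n'$, the network with $n'$ cameras at each viewpoint has two regular configurations with the following properties.

1. Both have mean orientation $R^\circ$, and all orientations are within the angle $r$ of it.
2. At each viewpoint, the sum of the measurements is the same for both.
3. Any fixed position estimates satisfy $U_p\ge\Theta^2\underline\varepsilon(r)\rho_p$ for at least one of the two.

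*Proof.* See Appendix E. ∎

This bound applies to every estimator that uses the images only through these sums, whatever its memory or nonlinear processing. One example is the minimizer of the total squared reprojection error. Another is any rule for solving the strong-coupling equation $\sum_iF_i(\bar g,g_i)=0$ from the sums, with one gain per viewpoint. That gain need not be admissible and may be designed for the given $r$.

## V. Attainable Averaging Performance

### A. Pinhole Cameras

We now show that (7) is the only obstruction at second order.

**Theorem 4.** For $m\ge10$ generic feature points, there are admissible gains such that, with $(v,w)=E(\bar g,g)$,

$$F_i(\bar g,g)=\Big(v-\tfrac12a_ia_i^T(v\times w),\ w\Big)+O\big(\|(v,w)\|^3\big),\tag{9}$$

uniformly for $\bar g$ near $g^\circ$. For these gains there is a constant $C$ such that, for all $k_e,k_s>0$ and all targets and initial estimates in $\mathcal U$,

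$$\limsup_{t\to\infty}\sqrt{U_p}\le\sqrt{\frac{\rho_p\rho_R}{4n}}+Cs(k+s^2),\qquad \limsup_{t\to\infty}\sqrt{U_R}\le Cs(k+s^2).\tag{10}$$

*Proof.* See Appendix F. ∎

If $\rho_p/\rho_R$ is fixed and $k=o(s)$ as $s\to0$, then (10) gives $\varepsilon_p\le(1+o(1))\rho_R/(4n)$. The constant in Theorem 2 is therefore exact for coaxial cameras aimed at $p^\circ$. For any other arrangement it is exact up to the factor $\kappa_n(1-d^2/\ell^2)$.

### B. Panoramic Cameras

Pinhole and panoramic cameras give the same idealized loop, but their exact loops behave differently. Replace (2) by the unit bearings

$$f_i(g)=\left(\frac{O_i^T(Rq_l+p-c_i)}{\|Rq_l+p-c_i\|}\right)_{l=1}^m .\tag{11}$$

**Theorem 5.** Let $N\ge1$. For the measurement (11) and $m\ge2(N+1)^2+2$ generic feature points, there are admissible gains with $F_i=E+O(\|E\|^{N+1})$ uniformly near $g^\circ$. For these gains there is a constant $C$ such that, for all $k_e,k_s>0$ and all targets and initial estimates in $\mathcal U$,

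$$\limsup_{t\to\infty}\sqrt{U_p+U_R}\le Cs\,(k+s^N).\tag{12}$$

*Proof.* See Appendix G. ∎

A calibrated pinhole camera can compute (11) by normalizing its viewing rays. The floor in Theorem 2 is thus a property of the image coordinates in which the feedback is linear.

## VI. Example

The bias can be computed in closed form for a stereo pair that uses the original gain $K_i=J_i^\dagger$. Identify the first two coordinates with $\mathbb C$. Two cameras, linked in both directions, have centers $c_1,c_2$ in the plane $Z=0$ and orientations $O_i=I_3$. The features are the corners of a square in the first two object coordinates. Both targets face the cameras at depth $z$, and are rolled about $\mathbf e_3$ by $+r$ and $-r$, where $0<r<\pi/2$.

A pose with roll $\psi$, lateral position $p$ and depth $z$ has image points $(e^{\mathrm i\psi}q_l+p-c_i)/z$. The difference of two such images lies in the span of the columns of $J_i$ belonging to $(v,w_3)$. At an estimate of the same form, $F_i=(v,w)$ therefore has $w_1=w_2=0$ and

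$$-\frac{v_3}{\bar z_i}+\mathrm iw_3=\frac{\bar z_i}{z}e^{\mathrm i(\psi_i-\bar\psi_i)}-1 .$$

Let $\vartheta$ be the smallest positive root of $k\tan(r-\vartheta)=\sin2\vartheta$. The orientation and depth equations of (4) are at rest when

$$\bar\psi_1=-\bar\psi_2=\vartheta,\qquad \bar z_1=\bar z_2=z\sec(r-\vartheta).$$

The lateral equations are then linear with the invertible matrix $kI+L$, so these values extend to an equilibrium.

As $k\to0$, the orientation estimates at this equilibrium tend to the mean, but the depth error tends to $z(\sec r-1)$. For $z=3$ m and $r=30^\circ$ it is $0.46$ m, however close the two target positions are. This is the steady-state counterpart of camera retreat [8], [9].

## VII. Conclusions

This paper has determined the leading-order limit on position averaging by networked visual motion observers with exact pinhole measurements. Strong mutual feedback and left inverses of the image Jacobian cannot remove an error proportional to the product of the position and orientation spreads. The optimal constant is one half, exactly for coaxial cameras aimed at the mean and up to the factor in (8) in general. Feedback of unit bearings removes this error to any order.

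The results concern static targets and noise-free images. Except for Theorem 3 and the example, they are local. The neighborhood $\mathcal U$ and the constants $C$ depend on the network, the feature points and the functions $K_i$. We have not bounded the noise sensitivity of the gains in Section V.

## Appendix A. Proof of Lemma 1

All constants below are uniform for $g^*$ near $g^\circ$ and independent of $k_e,k_s$. We have

$$F_i(\bar g_i,g_i)-F_i(g^*,g_i)=\big(K_i(\bar g_i)-K_i(g^*)\big)\big(f_i(g_i)-f_i(\bar g_i)\big)-K_i(g^*)\big(f_i(\bar g_i)-f_i(g^*)\big).$$

Admissibility therefore gives

$$F_i(\bar g_i,g_i)=F_i(g^*,g_i)-x_i+O\big((s+\|x_i\|)\|x_i\|\big),\qquad F_i(g^*,g_i)=y_i+O(s^2).\tag{13}$$

In the chart at $g^*$, the kinematics read $\dot x_i=M(x_i)u_i$. Here $M(x_i)$ is the derivative at zero of the transition map from the chart at $\bar g_i$ to the chart at $g^*$. Hence $M(0)=I_6$ and

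$$M(x_i)E(\bar g_i,\bar g_j)=x_j-x_i+O(\|x_j-x_i\|^2).$$

Rescale time by $k_e$. Write $x=\mathbf 1\otimes x^a+x^\perp$, where $x^a=\frac1n\sum_ix_i$. By Assumption 2, there is $\lambda>0$ such that

$$\dot x^a=b-x^a+O\big((s+\|x\|)\|x\|\big)+O\big(\|x^\perp\|^2/k\big),\tag{14}$$

$$D^+\|x^\perp\|\le-\Big(1+\frac{2\lambda}k\Big)\|x^\perp\|+O(s)+O\big((s+\|x\|)\|x\|\big)+O\big(\|x^\perp\|^2/k\big),\tag{15}$$

where $D^+$ is the upper right derivative.

Let $V=\|x^a\|+\|x^\perp\|$, and choose $\delta>0$ small, independently of $k$. When $s,V\le\delta$, the terms $O(\|x^\perp\|^2/k)$ total at most $\lambda\|x^\perp\|/k$, and

$$D^+V\le-V/2+C_1s .$$

Choose $\mathcal U$ so that $V(0)$, $s$ and $2C_1s$ are less than $\delta$. Then $V<\delta$ for all time and $\limsup V\le2C_1s$. This proves existence and the first bound in (6).

Inequality (15) now gives $\limsup\|x^\perp\|=O(ks)$. With $A=\limsup\|x^a-b\|$, equation (14) gives

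$$A\le C_2s\,(A+\|b\|+ks)+C_2ks^2 .$$

Shrink $\mathcal U$ so that $C_2s\le1/2$. Then $A=O(s\|b\|+ks^2)$, and the second bound follows. ∎

## Appendix B. Proof of Lemma 3

Write $P_\perp$ for the first two components of a vector $P$. Let $\nu^T$ be the third row of $R$, and put $Z_l=\nu^Tq_l+t_3$. Clearing denominators gives

$$\sum_l\gamma_l^T(Rq_l+p^\circ)_\perp\prod_{j\ne l}Z_j=\text{const}\cdot\prod_jZ_j .\tag{16}$$

This polynomial identity holds on an open subset of $SO(3)$. By analytic continuation it holds on the connected complex group $SO(3,\mathbb C)$.

Fix $l$ with $q_l\ne0$, and consider the infinite set

$$\mathcal C=\{\nu\in\mathbb C^3:\ \nu^T\nu=1,\ Z_l=0\}.$$

Let $j\ne l$. If $q_j=\lambda q_l$, then $\lambda\ne1$, and $Z_j=(1-\lambda)t_3\ne0$ on $\mathcal C$ by Assumption 1. Otherwise $Z_j=Z_l=0$ defines a line with a real direction vector, which meets $\nu^T\nu=1$ in at most two points. We can therefore choose $\nu\in\mathcal C$ that is not parallel to $q_l$ and has $Z_j\ne0$ for all $j\ne l$.

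Complete $\nu^T$ to a matrix $R\in SO(3,\mathbb C)$ with third row $\nu^T$. Since $\nu$ is not parallel to $q_l$, we have $(Rq_l)_\perp\ne0$. Multiplying $R$ on the left by a rotation about $\mathbf e_3$ preserves $\nu$. Thus (16) gives

$$\gamma_l^T\big(Q(Rq_l)_\perp+p^\circ_\perp\big)=0\qquad\text{for all }Q\in SO(2).$$

Subtracting the equations for $Q$ and $-Q$ yields $(Q^T\gamma_l)^T(Rq_l)_\perp=0$. If the real vector $\gamma_l$ were nonzero, the vectors $Q^T\gamma_l$ would span $\mathbb C^2$, a contradiction. ∎

## Appendix C. Proof of Theorem 1

In this proof, $x$ and $y$ denote the coordinates of the estimates and targets in the chart at $g^\circ$. The linearization of (4) at $x=y=0$ is

$$\dot x=k_e(y-x)-k_s(L\otimes I_6)x,$$

whose state matrix is Hurwitz. By the implicit function theorem, for small $y$ there is a locally exponentially stable equilibrium $x=X(y)$. The map $X$ is $C^1$, with

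$$X(0)=0,\qquad DX(0)=H\otimes I_6,\qquad H=k(kI+L)^{-1}.$$

Some $j\ne1$ has $H_{1j}\ne0$. Otherwise $H\mathbf 1=\mathbf 1$ would make the first row of $H$ equal to that of $I$. The first row of $L$ would then vanish, contrary to strong connectivity.

We claim that there are arbitrarily small $y$ for which all $p_i$ equal $p^\circ$ but some $\bar p_i$ does not. Suppose not, and consider only small $y$ with all $p_i=p^\circ$. The position part of the mutual feedback then vanishes at $X(y)$, so $F_1^p(\bar g_1,g_1)=0$.

Let $R_1$ be any rotation near $R^\circ$, and keep $R_i=R^\circ$ for $i\ne1,j$. Since $H_{1j}\ne0$, the implicit function theorem provides $R_j$ near $R^\circ$ such that $\bar R_1=R^\circ$. Then $\bar g_1=g^\circ$. Writing $\Gamma$ for the first three rows of $K_1(g^\circ)$, we obtain

$$\Gamma\big(f_1(p^\circ,R_1)-f_1(g^\circ)\big)=0\qquad\text{for all }R_1\text{ near }R^\circ .$$

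Apply Lemma 3 to each row. Only the two columns of $\Gamma$ belonging to a feature at the object origin can be nonzero, so $\operatorname{rank}\Gamma\le2$. This contradicts $\Gamma J_1(g^\circ)=[I_3\ \ 0]$ and proves the claim.

We thus have configurations arbitrarily near $g^\circ$ with $\rho_p=0$ and $U_p>0$ at equilibrium. Regular configurations are dense near $g^\circ$, and both quantities are continuous in $y$. A small perturbation gives a regular configuration with $U_p>\varepsilon\rho_p$. ∎

## Appendix D. Proof of Theorem 2

We first construct the configurations. Let camera 1 have the nearest optical axis, and take its frame as the world frame. Then $t_1^2+t_2^2=d^2$. Put $H_i=K_i(g^\circ)D^2f_i$. Lemma 2 and admissibility give

$$H_1[\xi_1,\eta_1]+H_1[\xi_2,\eta_2]=-(\mathbf e_3,0).\tag{17}$$

Fix $j\in\{1,2\}$ such that the third component of $H_1[\xi_j,\eta_j]$ has absolute value at least $1/2$. Put $\sigma=(\ell^2-t_j^2)^{1/2}$.

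Split the other cameras into sets $A$ and $B$ of sizes $n_1$ and $n_2$. Let $\alpha\in\mathbb R^n$ be the normalization of the vector with entry $1$ at camera 1, entries $-1/n_1$ on $A$ and zeros on $B$. Define $\beta$ in the same way, with entries $-1/n_2$ on $B$ and zeros on $A$. Both unit vectors have zero sum, and

$$\alpha_1\beta_1=\sqrt{\kappa_n},\qquad \alpha_i\beta_i=0\quad(i\ne1).$$

Define two configurations by

$$E(g^\circ,g_i^\pm)=y_i^\pm:=\tau\,(\pm\sigma\alpha_i\xi_j+\beta_i\eta_j).$$

For small $\tau$, both are regular and have mean $g^\circ$, by Section II-D. The position parts of $\xi_j$ and $\eta_j$ are orthogonal, so $2\rho_p=(\sigma^2+t_j^2)\tau^2=\ell^2\tau^2$. By (3), $\rho_R=\tau^2+O(\tau^4)$.

Taylor expansion of (5) gives $b^\pm=\frac1{2n}\sum_iH_i[y_i^\pm,y_i^\pm]+O(\tau^3)$. Hence

$$b^+-b^-=\frac{2\sigma\tau^2}{n}\sum_i\alpha_i\beta_iH_i[\xi_j,\eta_j]+O(\tau^3).\tag{18}$$

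Only camera 1 contributes to the sum. For one of the two signs, which we now fix,

$$\|b^p\|\ge\frac{\sqrt{\kappa_n}\,\sigma\tau^2}{2n}-O(\tau^3).\tag{19}$$

We next show that no choice of $k_e,k_s$ cancels this bias. Take any sequence $\tau\to0$, with arbitrary scalar gains and initial estimates in $\mathcal U$. We may assume that $\varepsilon_p=O(\tau^2)$ along it, since only such sequences could violate (8). Then

$$\limsup_{t\to\infty}\|x_i^p\|=O(\tau^2).\tag{20}$$

For each solution, let $\langle\cdot\rangle$ be the limit of time averages over $[0,T]$, along a sequence $T\to\infty$ on which the averages of all $x_i$ and $F_i$ converge. The estimates are bounded, so (4) gives

$$k\,\langle F_i^p(\bar g_i,g_i)\rangle+\sum_{h\in\mathcal N_i}\langle x_h^p-x_i^p\rangle=0 .\tag{21}$$

By (13), (20) and the first bound in (6), $\langle F_1^p\rangle=v_1+O(\tau^2)$. Since $\|v_1\|\ge\sigma\alpha_1\tau$, equations (20) and (21) force $k=O(\tau)$. As $b=O(\tau^2)$, the second bound in (6) now yields $\limsup\|x_i\|=O(\tau^2)$.

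Sum (21) over $i$. The mutual terms cancel because the graph is balanced, and (13) gives

$$\frac1n\sum_i\langle x_i^p\rangle=b^p+O(\tau^3).$$

By convexity and (19),

$$\limsup_{t\to\infty}U_p\ge\frac n2\Big\|\frac1n\sum_i\langle x_i^p\rangle\Big\|^2\ge\frac{\kappa_n\sigma^2\tau^4}{8n}-O(\tau^5).$$

Dividing by $\rho_p\rho_R=\frac12\ell^2\tau^4(1+O(\tau^2))$ and using $\sigma^2\ge\ell^2-d^2$ proves (8).

Finally, suppose that all optical axes are one line through $p^\circ$, so that $t_1=t_2=0$. In camera $i$, the image of a point $(X,Y,Z)$ is a fixed linear function of $(X,Y)/(Z-\mathbf e_3^Tc_i)$. The proof of Lemma 2 therefore gives (17) for every $H_i$. Take $\alpha=\beta$ to be any unit vector with zero sum and $\alpha_1>0$. Then $\sum_i\alpha_i^2H_i$ satisfies (17). Choosing $j$ for this bilinear map in (18) gives (19) with $1$ in place of $\kappa_n$. The rest of the proof is unchanged. ∎

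## Appendix E. Proof of Theorem 3

We use the following result.

**Lemma 4 (Seymour and Zaslavsky [16]).** Let $\Omega$ be a path-connected space with a probability measure that is positive on every nonempty open set. Let $\Phi:\Omega\to\mathbb R^D$ be continuous and integrable. For every sufficiently large $n'$, there are $n'$ points of $\Omega$ on which the average of $\Phi$ equals its integral.

We first derive an exact identity for one viewpoint. Take its frame as the world frame, so that $p^\circ=z\mathbf e_3$. Let $u=(\cos\varphi,\sin\varphi,0)$ and $u'=\mathbf e_3\times u$, and regard $\Pi$ as a vector with third component zero. Let $T(\theta,\varphi)$ be the rotation that fixes $u'$ and satisfies $T^T\mathbf e_3=u\sin\theta+\mathbf e_3\cos\theta$. Then

$$T^Tu=\partial_\theta(T^T\mathbf e_3),\qquad T^Tu'=\frac{\partial_\varphi(T^T\mathbf e_3)}{\sin\theta}.$$

For $\|q\|<z$, put $Z(\theta,\varphi,z)=\mathbf e_3^TTq+z$. It follows that

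$$\Pi(Tq+z\mathbf e_3)=u\,\partial_\theta\log Z+\frac{u'\,\partial_\varphi\log Z}{\sin\theta}.$$

Let $\varphi$ be uniform on the circle and set $\Lambda(\theta)=\mathbb E_\varphi[u\log Z]$. Since $\partial_\varphi u'=-u$, integration by parts gives

$$\mathbb E_\varphi\,\Pi(Tq+z\mathbf e_3)=\frac{d\Lambda}{d\theta}+\frac{\Lambda}{\sin\theta}=\frac1{\tan(\theta/2)}\,\frac{d}{d\theta}\big(\tan(\theta/2)\,\Lambda\big).$$

Let $\theta\in[0,r]$ be independent of $\varphi$, with density proportional to $\tan(\theta/2)$. The normalizing constant is $2\log\sec(r/2)$, so

$$\chi(r)\ \mathbb E\,\Pi\big(T(\theta,\varphi)q+z\mathbf e_3\big)=\mathbb E\big[u\log Z(r,\varphi,z)\big].\tag{22}$$

We next build two distributions of poses. Let $\alpha$ attain the maximum defining $\underline\varepsilon(r)$, let $h>0$ be small, and put $\ell=\alpha h/((1-\alpha)\chi(r))$. Let $h'$ be uniform on $[-h,h]$ and independent of $\theta,\varphi$. Under $\mu_\pm$, the pose is

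$$\begin{cases}\big(p^\circ\pm h\mathbf e_3,\ \ T(\theta,\varphi)R^\circ\big)&\text{with probability }\alpha,\\[2pt] \big(p^\circ+h'\mathbf e_3\mp\ell u,\ \ T(r,\varphi)R^\circ\big)&\text{with probability }1-\alpha.\end{cases}$$

Consider a feature $q=R^\circ q_l$, and put $G=\mathbb E[u/Z(r,\varphi,z+h')]$. Apply (22) at the depths $z\pm h$ and subtract. The first branch contributes $2\alpha hG/\chi(r)$ to the difference between the mean images under $\mu_+$ and $\mu_-$. Since $\Pi(P+\ell u)-\Pi(P-\ell u)=2\ell u/P_3$, the second branch contributes $-2(1-\alpha)\ell G$. These cancel, so every feature has the same mean image under both distributions.

The position moments are

$$\mathbb E[p-p^\circ]=\pm\alpha h\mathbf e_3,\qquad \mathbb E\|p-p^\circ\|^2<h^2+(1-\alpha)\ell^2=\frac{(\alpha h)^2}{\underline\varepsilon(r)}.\tag{23}$$

We finally pass to finite configurations. Let $\Omega$ be the product of the closed ball of radius $\sqrt{h^2+\ell^2}$ about $p^\circ$ and the closed ball of angle $r$ about $R^\circ$. Choose $h$ so small that all depths are positive on $\Omega$ at every viewpoint. Mix both $\mu_\pm$ with the same small proportion of the uniform distribution on $\Omega$. The mixtures have full support and equal mean images. By the strict inequality in (23), their mean displacements are $\pm\Delta\mathbf e_3$ with

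$$\Delta^2\ge\underline\varepsilon(r)\,\mathbb E\|p-p^\circ\|^2 .$$

The law of $RR^{\circ T}$ is invariant under transposition and is supported on angles less than $\pi/2$. Its mean is therefore symmetric positive definite.

Carry out this construction at every viewpoint with the same parameters. Apply Lemma 4 to each mixture, with $\Phi$ consisting of the measurement, $p$, $\|p-p^\circ\|^2$ and $R$. For the first configuration use the signs that attain $\Theta$, and for the second use the opposite signs.

Properties 1 and 2 follow. Both configurations are regular, because $\rho_p$ and $\rho_R$ are determined by the matched moments of distributions with full support. Their mean positions are $p^\circ\pm\delta$ with $\|\delta\|=\Theta\Delta$, and $\rho_p\le\frac n2\mathbb E\|p-p^\circ\|^2$. For any fixed estimates, the two values of $U_p$ sum to at least $n\|\delta\|^2$. This proves property 3.

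For a uniformly distributed unit vector $\nu$, the mean of $\frac1S\sum_j|\nu^Ta_j|$ is $1/2$. Hence $\Theta\ge1/2$. ∎

## Appendix F. Proof of Theorem 4

Fix a camera and take its frame as the world frame. In the expansions below, a star denotes complex conjugation.

We first expand the image to second order. Put $Q=R\bar R^T$ and $\nu=v-(Q-I_3)\bar p$. A feature located at $\bar P=(\bar X,\bar Y,\bar Z)$ under $\bar g$ is located at $(X,Y,Z)=Q\bar P+\nu$ under $g$. Define

$$\xi=\frac{\bar X+\mathrm i\bar Y}{\bar Z},\quad \zeta=\frac1{\bar Z},\quad \mu=\nu_1+\mathrm i\nu_2,\quad \omega=w_2-\mathrm iw_1,\quad \kappa=\mathrm iw_3\omega,\quad h=\operatorname{Re}(\omega^*\xi).$$

By (1), up to terms of third order,

$$\zeta(X+\mathrm iY)=\xi+(\omega+\mathrm iw_3\xi+\zeta\mu)+\tfrac12(\kappa-\omega h-w_3^2\xi),$$

$$\zeta Z=1+(\zeta\nu_3-h)+\tfrac12\big(\operatorname{Re}(\kappa^*\xi)-|\omega|^2\big).$$

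Dividing, the image displacement is $A_0+\zeta A_1+\zeta^2A_2$ up to terms of third order, where

$$\begin{aligned}
A_0={}&\Big(\frac\omega2+\frac\kappa4\Big)(2+|\xi|^2)+\Big(\frac\omega2-\frac{3\kappa}4\Big)^{*}\xi^2+\Big(\mathrm iw_3-\frac{w_3^2}2+\frac{3|\omega|^2}4\Big)\xi\\
&+\frac{|\omega|^2}2|\xi|^2\xi+\frac{\omega^2}4\xi^*(1+|\xi|^2)+\frac{(\omega^*)^2}4\xi^3,\\
A_1={}&(\mu-\nu_3\omega)+\Big(\frac{\mu\omega^*}2-\nu_3-\mathrm i\nu_3w_3\Big)\xi+\frac{\mu\omega}2\xi^*-2\nu_3\operatorname{Re}(\omega^*\xi)\,\xi,\\
A_2={}&-\nu_3\mu+\nu_3^2\xi .
\end{aligned}$$

As a function of $(\xi,\zeta)$, this field belongs to the real vector space $\mathcal F=\mathcal F_0\oplus\zeta\mathcal F_1\oplus\zeta^2\mathcal F_2$, where

$$\begin{aligned}
\mathcal F_0&=\{\alpha(2+|\xi|^2)+\beta\xi^2+\delta\xi+c|\xi|^2\xi+\gamma\xi^*(1+|\xi|^2)+\gamma^*\xi^3\},\\
\mathcal F_1&=\{\alpha+\delta\xi+\gamma\xi^*+\operatorname{Re}(\beta^*\xi)\xi\},\\
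\mathcal F_2&=\{\alpha+c\xi\}.
\end{aligned}$$

In each line $\alpha,\beta,\gamma,\delta$ range over $\mathbb C$ and $c$ over $\mathbb R$. Thus $\dim\mathcal F=9+8+3=20$.

We next extract the pose error from the field. Real linear combinations of the coefficients of $A_0$ give $\omega$, $\kappa$, $w_3$, $|\omega|^2$, $\omega^2$ and $w_3^2$. They therefore give every linear and quadratic monomial in $w$. The coefficients of $A_1$ give $\nu_3\omega$, hence $\mu$, and also

$$\nu_3-\tfrac12\operatorname{Re}(\mu\omega^*)=\nu_3-\tfrac12\mathbf e_3^T(\nu\times w).$$

Since $v=\nu+(\hat w+\frac12\hat w^2)\bar p+O(\|w\|^3)$, the two vectors

$$v-\tfrac12\mathbf e_3\mathbf e_3^T(v\times w)\qquad\text{and}\qquad \nu-\tfrac12\mathbf e_3\mathbf e_3^T(\nu\times w)$$

differ only by linear and quadratic terms in $w$, apart from terms of third order. Consequently there is a linear map $\Psi(\bar p):\mathcal F\to\mathbb R^6$, affine in $\bar p$, that sends the field to the right side of (9).

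Let $\mathcal E(\bar g):\mathcal F\to\mathbb R^{2m}$ evaluate a field at the features $(\xi_l,\zeta_l)$. If $\mathcal E(g^\circ)$ is injective, then

$$K(\bar g)=\Psi(\bar p)\,\mathcal E(\bar g)^\dagger$$

is smooth near $g^\circ$ and satisfies (9). In particular it is admissible.

For ten points, $\det\mathcal E$ is a polynomial in the real coordinates of $(\xi_l,\zeta_l)$. To prove generic injectivity it suffices to find one choice, not necessarily with $\zeta_l>0$, at which this polynomial is nonzero. Take

$$(\mathrm i^j,0)\ \text{ and }\ (\mathrm i^j,1)\quad(j=0,1,2,3),\qquad (1,2),\qquad (2\mathrm i,2).$$

Suppose that $B_0+\zeta B_1+\zeta^2B_2\in\mathcal F$ vanishes at these points. On the fourth roots of unity,

$$B_0=3\alpha+(\delta+c)\xi+\beta\xi^2+(2\gamma+\gamma^*)\xi^3 .$$

The first four points therefore force $B_0=c(|\xi|^2-1)\xi$. The next four show that $B_1+B_2\in\mathcal F_1$ vanishes on the same roots. There an element of $\mathcal F_1$ equals $(\alpha+\beta/2)+\delta\xi+\beta^*\xi^2/2+\gamma\xi^3$, so $B_1+B_2=0$. The field is now

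$$c(|\xi|^2-1)\xi+\zeta(\zeta-1)(\alpha'+c'\xi),\qquad c,c'\in\mathbb R,\ \alpha'\in\mathbb C .$$

The point $(1,2)$ gives $\alpha'=-c'$. The point $(2\mathrm i,2)$ gives $6\mathrm ic+2c'(2\mathrm i-1)=0$, so $c=c'=0$. Thus $\mathcal E(g^\circ)$ is generically injective, simultaneously for the finitely many cameras.

Finally, (3), (9) and $\sum_iy_i=0$ give

$$\|b^p\|\le\frac1{2n}\sum_i\|v_i\|\,\|w_i\|+O(s^3)\le\frac{\sqrt{2\rho_p\rho_R}}{2n}+O(s^3).$$

The last three components of $b$ are $O(s^3)$. Lemma 1 now yields (10). ∎

## Appendix G. Proof of Theorem 5

Fix a camera and take its frame as the world frame. Its center has object coordinates $o=-R^Tp$, and the bearing of feature $l$ is

$$-R\,\nabla_o\|o-q_l\| .\tag{24}$$

Let $\bar o$ be the value of $o$ at $\bar g$, and put $M=N+1$. Let $\mathcal B$ be the space of polynomials on $\mathbb R^3$ of degree at most $M$ that are annihilated by the squared Laplacian $\Delta^2$. This operator maps polynomials of degree at most $M$ onto those of degree at most $M-4$, so

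$$\dim\mathcal B=\binom{M+3}3-\binom{M-1}3=2M^2+2 .$$

For $q\ne\bar o$, let $T_q$ be the Taylor polynomial of degree $M$ at $y=0$ of $y\mapsto\|y+\bar o-q\|$. In the sense of distributions, $\Delta^2\|x\|=-8\pi\delta_0$. Hence $T_q\in\mathcal B$.

We claim that the $T_q$ span $\mathcal B$. Every linear functional on $\mathcal B$ has the form $h\mapsto(P(\partial)h)(0)$ for a polynomial $P$ of degree at most $M$. If it vanishes on all $T_q$, then $P(\partial)\|x\|$ is supported at the origin. It therefore equals $P_1(\partial)\delta_0$ for some polynomial $P_1$. Applying $\Delta^2$ gives $-8\pi P(\partial)=P_1(\partial)\Delta^2$. The functional thus vanishes on $\mathcal B$, which proves the claim.

The determinant of $2M^2+2$ such polynomials is consequently a nonzero analytic function of the features, on a connected domain. For generic features they form a basis of $\mathcal B$ at $g^\circ$, and hence at all nearby $\bar g$.

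Let $h(o)$ be one of $-o_1$, $-o_2$, $-o_3$ or $\|o\|^2/2$. Then $h(\bar o+\cdot)\in\mathcal B$, so there are coefficients $\lambda_l$, smooth in $\bar g$, such that $\sum_l\lambda_l\|o-q_l\|$ and $h(o)$ have the same Taylor polynomial of degree $M$ at $\bar o$. By (24), the same combination of the bearings equals

$$-R\,\nabla h(o)+O\big(\|o-\bar o\|^{N+1}\big).$$

For the four choices of $h$, the leading term is $R\mathbf e_1$, $R\mathbf e_2$, $R\mathbf e_3$ and $p$, respectively. Linear combinations of the image error thus reproduce $R-\bar R$ and $p-\bar p$ up to $O(\|E\|^{N+1})$.

The error vector

$$E(\bar g,g)=\big(p-\bar p,\ \operatorname{sk}((R-\bar R)\bar R^T)^\vee\big)$$

is linear in these differences, which gives the required gain. Then $b=O(s^{N+1})$, and Lemma 1 yields (12). ∎

## References

[1] T. Hatanaka and M. Fujita, "Cooperative estimation of 3D target motion via networked visual motion observer," arXiv:1107.5108, 2011.

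[2] M. Fujita, H. Kawai and M. W. Spong, "Passivity-based dynamic visual feedback control for three-dimensional target tracking: Stability and $L_2$-gain performance analysis," *IEEE Trans. Control Systems Technology*, vol. 15, 2007.

[3] M. Moakher, "Means and averaging in the group of rotations," *SIAM J. Matrix Analysis and Applications*, vol. 24, 2002.

[4] T. Hatanaka, T. Nishi and M. Fujita, "Vision-based cooperative estimation of averaged 3D target pose under imperfect visibility," arXiv:1204.2385, 2012.

[5] R. Tron, R. Vidal and A. Terzis, "Distributed pose averaging in camera networks via consensus on SE(3)," *Proc. Int. Conf. Distributed Smart Cameras*, 2008.

[6] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[7] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

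[8] F. Chaumette, "Potential problems of stability and convergence in image-based and position-based visual servoing," in *The Confluence of Vision and Control*, Springer, 1998.

[9] P. I. Corke and S. A. Hutchinson, "A new partitioned approach to image-based visual servo control," *IEEE Trans. Robotics and Automation*, vol. 17, 2001.

[10] F. Jurie and M. Dhome, "Hyperplane approximation for template matching," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 24, 2002.

[11] E. Malis, "Improving vision-based control using efficient second-order minimization techniques," *Proc. IEEE Int. Conf. Robotics and Automation*, 2004.

[12] T. Hamel and R. Mahony, "Visual servoing of an under-actuated dynamic rigid-body system: An image-based approach," *IEEE Trans. Robotics and Automation*, vol. 18, 2002.

[13] M. J. Box, "Bias in nonlinear estimation," *J. Royal Statistical Society B*, vol. 33, 1971.

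[14] M. Lian et al., "Beyond control points: Arcsecond relative-motion estimation of vision measurement platforms with incomplete or absent control fields," arXiv:2608.13918, 2026.

[15] Y. Zhang et al., "Differential 6-DOF pose estimation with provable first-order immunity to camera calibration errors," arXiv:2608.04673, 2026.

[16] P. D. Seymour and T. Zaslavsky, "Averaging sets: A generalization of mean values and spherical designs," *Advances in Mathematics*, vol. 52, 1984.
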